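# Local vs. Global Contrastive Reasons: A Two-Level Complexity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A *global contrastive reason* of a classifier is a set of features that can be used to change its prediction on every input. Bassan, Amir and Katz (2024) introduced these sets as one half of a duality between local and global explanations, and analyzed the complexity of the other half. We ask how large the smallest such set is, and how hard it is to find. We first prove two structural results: (i) its size is determined by the VC dimensions of the two classes whenever one of them is below $n/2$; and (ii) if every input can be flipped with $o(n)$ features, then $(1/2+o(1))n$ features serve all inputs, which is tight even when one feature always suffices locally. We then show that the minimization problem is (i) polynomial for linear models; (ii) $\mathrm{GC}(\log^2,\mathrm{coNP})$-complete for decision trees; (iii) $\Sigma_2^P$-complete for decision diagrams; and (iv) $\Sigma_3^P$-complete for neural networks, already with two hidden neurons. For diagrams and networks this is two levels of the polynomial hierarchy above the local problem. For diagrams and general networks, approximation within $n^{1-\varepsilon}$ is just as hard. Trees with $m$ leaves instead admit an additive $2\log m$ approximation, which is optimal up to the constant unless P = NP.

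## 1 Introduction

Formal explanations of a prediction come in two basic forms. A *sufficient reason* is a set of features whose values guarantee the prediction, and a *contrastive reason* is a set of features that can be altered to overturn it. Following Barceló et al. (2020), the cost of computing such sets is used to measure how interpretable a class of models is.

Bassan et al. (2024) extended this approach to *global* reasons, which must work for all inputs at once. They proved a duality with two halves. Global sufficient reasons are the hitting sets of the local contrastive ones, and global contrastive reasons are the hitting sets of the local sufficient ones. They also showed that the minimal global sufficient reason is unique. As a result, for decision trees and neural networks, smallest sufficient reasons are easier to find globally than locally.

Global contrastive reasons do not appear in their complexity analysis. Yet these sets answer a natural question: *what is the smallest set of features whose control gives control of the decision, whatever the other features are?* Such a set offers recourse to every rejected applicant, and it is also what an adversary would need to take over. To our knowledge, neither its size nor its complexity has been determined.

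**Our contributions.**

1. **Size.** We relate the smallest global contrastive reason to VC dimension and obtain a sharp bound in terms of the class sizes. Small local contrastive reasons guarantee a global one with about half of the features, and no better guarantee is possible.
2. **Exact complexity.** Linear models, decision trees, decision diagrams and neural networks fall into four different classes. The local-global gap known for sufficient reasons disappears for linear models and is reversed for the other three. For neural networks, the second hidden neuron raises the complexity from polynomial time to $\Sigma_3^P$-completeness.
3. **Approximation.** We give matching upper and lower bounds for trees, and show that diagrams and networks admit essentially no approximation.

The main text sketches the arguments, and the appendix contains complete proofs.

## 2 Preliminaries

**Complexity Classes.** We use the levels $\Sigma_i^P$ and $\Pi_i^P$ of the polynomial hierarchy and their standard complete problems (Stockmeyer, 1976). We also need a guess-and-check class of Cai and Chen (1997). A language is in $\mathrm{GC}(\log^2,\mathrm{coNP})$ if it is decided by guessing $O(\log^2|w|)$ bits on input $w$ and then running a coNP test. This class lies between coNP and $\Sigma_2^P$. It contains no NP-hard problem unless NP has co-nondeterministic quasi-polynomial algorithms. ETH denotes the exponential time hypothesis, and $\log$ has base 2.

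**Setting.** A classifier is a function $f:\mathbb F\to\{0,1\}$, where $\mathbb F=\{0,1\}^n$. We use the models of Bassan et al. (2024).

- An *FBDD* is a binary decision diagram that tests each feature at most once on each path. It is an *OBDD* if all paths follow one feature order, and a *decision tree* if its graph is a tree.
- An *MLP* has rational weights written in binary, ReLU hidden neurons, and output activation $\mathrm{step}(z)=1\iff z>0$. A *Perceptron* is an MLP without hidden neurons.

Any Boolean circuit can be converted to an equivalent MLP in polynomial time (Barceló et al., 2020).

## 3 Local and Global Contrastive Forms

To *alter $S$* in an input $\mathbf x$ is to replace $\mathbf x$ by some $(\mathbf x_{\bar S};\mathbf z_S)$. The set $S$ is a *local contrastive reason* for $\mathbf x$ if some such alteration changes the prediction. It is a *global contrastive reason* (GCR) if

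$$\forall \mathbf x\in\mathbb F\ \ \exists \mathbf z\in\mathbb F:\quad f(\mathbf x_{\bar S};\mathbf z_S)\ne f(\mathbf x).$$

Equivalently, every assignment to $\bar S$ extends to both classes. Supersets of GCRs are GCRs.

Let $\gamma(f)$ be the least size of a GCR. Let $\lambda(f)$ be the least $r$ such that every input has a local contrastive reason of size at most $r$. Constant classifiers have no contrastive reasons, so we use these quantities only for non-constant $f$.

> **G-CCR (Global Check Contrastive Reason)**
> **Input:** Model $f$ and feature set $S$.
> **Output:** *Yes* iff $S$ is a GCR of $f$.

> **G-MCR (Global Minimum Contrastive Reason)**
> **Input:** Model $f$ and integer $k$.
> **Output:** *Yes* iff $f$ has a GCR of size at most $k$.

The local queries *CCR* and *MCR* also receive an input $\mathbf x$ and ask about local contrastive reasons for it. *MSR* and *G-MSR* are the corresponding minimization queries for sufficient reasons.

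To *approximate $\gamma$ within a factor $\rho$* is to output a number in $[\gamma(f),\rho\gamma(f)]$, and additive error is defined likewise. Our lower bounds therefore hold even if no feature set has to be produced.

## 4 Properties of Global Contrastive Reasons

Minimal GCRs are far from unique. For the majority function on an odd number of features, they are all the sets of size $(n+1)/2$. Their size is nevertheless tightly constrained.

### 4.1 Shattering by Both Classes

A set $X\subseteq\mathbb F$ *shatters* a feature set $T$ if every assignment to $T$ extends to a point of $X$. Its VC dimension is the size of the largest set it shatters. Thus $S$ is a GCR exactly when $f^{-1}(0)$ and $f^{-1}(1)$ both shatter $\bar S$.

The two classes could in principle shatter unrelated sets. Below size $n/2$, we show that they always have one in common.

**Theorem 1.** *Let $v$ be the smaller of the VC dimensions of $f^{-1}(0)$ and $f^{-1}(1)$. Then*

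$$n-v\ \le\ \gamma(f)\ \le\ \max\{n-v,\ \lfloor n/2\rfloor+1\}.$$

*In particular, $\gamma(f)=n-v$ whenever $v<n/2$.*

**Proposition 1.** *Let $1\le d<n/2$. If each class has more than $\sum_{i<d}\binom ni$ points, then $\gamma(f)\le n-d$, and this threshold is sharp. If the classes have equal size, then $\gamma(f)\le\lfloor n/2\rfloor+1$.*

### 4.2 Local Size vs. Global Size

Clearly $\lambda(f)\le\gamma(f)$. The next theorem determines how much is lost by insisting on one set for all inputs.

**Theorem 2.**

1. *If $\lambda(f)\le r$, then $\gamma(f)\le \frac n2+\sqrt{\frac n2\ln V}+1$, where $V=\sum_{i\le r}\binom ni$.*
2. *For all large $n$, some $f$ has $\lambda(f)=1$ and $\gamma(f)>\frac n2-2\sqrt{n\ln n}$.*

*Hence, for $1\le r=o(n)$, the maximum of $\gamma(f)$ subject to $\lambda(f)\le r$ is $(1/2+o(1))n$.*

*Proof Sketch.* The upper bound follows from Proposition 1, since neither class can be very small. For the lower bound, the input encodes the index of a feature, and $f$ returns the value of that feature. The encoding is chosen so that for every $S$ of size slightly below $n/2$, some input points outside $S$ however $S$ is altered. Appendix A proves all results of this section.

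## 5 The Computational Complexity of Global Contrastive Reasons

Table 1 compares our results with those of Barceló et al. (2020) and Bassan et al. (2024).

**Table 1.** New results are in the two bold rows. "C" means complete.

| | Perceptrons | Decision trees | FBDDs | MLPs |
|---|---|---|---|---|
| MSR | PTIME | NP-C | NP-C | $\Sigma_2^P$-C |
| G-MSR | coNP-C | PTIME | in coRP† | coNP-C |
| CCR | PTIME | PTIME | PTIME | NP-C |
| **G-CCR** | **PTIME** | **coNP-C** | **coNP-C** | **$\Pi_2^P$-C** |
| MCR | PTIME | PTIME | PTIME | NP-C |
| **G-MCR** | **PTIME** | **GC(log², coNP)-C** | **$\Sigma_2^P$-C** | **$\Sigma_3^P$-C** |

† Bassan et al. list PTIME here. Their algorithm enumerates pairs of paths, which is polynomial for trees. For general diagrams we record the bound given by the randomized equivalence test of Blum et al. (1980). None of our proofs uses this entry.

### 5.1 The Equally Easy Case

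Global sufficient reasons are intractable for linear models, but global contrastive reasons are not.

**Proposition 2.** *G-CCR and G-MCR are in PTIME for Perceptrons and for MLPs with one hidden neuron.*

*Proof Sketch.* A set is a GCR exactly when its total absolute weight passes a threshold, so sorting suffices (Appendix B).

### 5.2 The Locally Interpretable Case

Bassan et al. call a model class *strictly more locally c-interpretable* for a query if the global version is complete for a class that strictly contains the class of the local version.

**Theorem 3.** *Unless the polynomial hierarchy collapses, decision trees, FBDDs and MLPs are strictly more locally c-interpretable with respect to CCR and MCR.*

This follows from the next three propositions and the known local entries of Table 1.

**Proposition 3.** *For decision trees, G-CCR is coNP-complete and G-MCR is $\mathrm{GC}(\log^2,\mathrm{coNP})$-complete.*

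**Proposition 4.** *For FBDDs, G-CCR is coNP-complete and G-MCR is $\Sigma_2^P$-complete. Hardness holds already for OBDDs.*

*Proof Sketch.* In a tree with $m$ leaves, a smallest GCR differs from some root-to-leaf path in $O(\log m)$ features, so $O(\log^2m)$ bits describe it. For hardness, an error-correcting code forces a small set to be a GCR of several classifiers at once. Most of these fix the shape of the set, and the last tests a tautology. A tree can decode a code of logarithmic length, whereas a diagram can decode one of polynomial length (Appendices C and D).

Trees and diagrams, which share one column in the analysis of Bassan et al., therefore behave differently here. The problem for trees is not even NP-hard, unless NP has co-nondeterministic quasi-polynomial algorithms.

**Proposition 5.** *For MLPs, G-CCR is $\Pi_2^P$-complete and G-MCR is $\Sigma_3^P$-complete. Hardness holds for one hidden layer of two neurons. It also holds for one hidden layer of unbounded width with integer weights bounded by a constant.*

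*Proof Sketch.* Two ReLUs can test a linear equation, and one equation can encode a whole system. We give small systems that simulate the three quantifiers of an $\exists\forall\exists$ formula (Appendix E).

### 5.3 The Approximate Case

Approximation separates trees from diagrams further.

**Proposition 6.** *For decision trees with $m$ leaves:*

1. *A GCR of size at most $\gamma(f)+2\log m$ can be found in linear time. In particular, $\gamma$ is approximable within a factor $O(\log m)$.*
2. *Approximation with additive error $(\log m)/37$ is coNP-hard, as is approximation within any constant factor.*
3. *Unless FPT = W[1], no polynomial-time algorithm achieves a factor $(\log m)/h(m)$, for any computable, non-decreasing, unbounded $h$.*
4. *For each fixed integer $\rho\ge2$, the factor $\rho$ is achievable in time $2^{O(m^{2/(\rho-1)}\log m)}$. Under ETH, it is not achievable in time $2^{O(m^{1/(13\rho)})}$.*

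*Proof Sketch.* The algorithm returns the features on a shortest path to each class. The lower bounds encode the variables of a constraint problem with error-correcting codes (Appendix F).

For any non-constant model, taking all features gives a factor of $n$. For diagrams and networks, doing appreciably better is as hard as the exact problem.

**Proposition 7.** *For every $\varepsilon>0$, approximating $\gamma$ within $n^{1-\varepsilon}$ is $\Sigma_2^P$-hard for OBDDs and $\Sigma_3^P$-hard for MLPs.*

*Proof Sketch.* An expander ensures that a small feature set can propose only a few candidate witnesses of a quantified formula. If the formula is false, one input stores a refutation of every candidate in a linked list that avoids the chosen features (Appendix G).

## 6 Related Work

The local queries go back to Barceló et al. (2020), and the definition of a GCR is due to Bassan et al. (2024). The closest later work is by Bassan, Huang and Katz (2026). They study a probabilistic version, in which the chance of changing the prediction is averaged over inputs, and show that it is often *easier* globally than locally. Our results show the opposite when the guarantee must hold for every input.

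Similar names have been used for other objects: partial assignments that exclude a class (Ordyniak et al., 2024), formulas that contrast two classes (Geibinger et al., 2025), and conditions implied by a class (Calautti et al., 2025).

The connection between controlling coalitions and shattering is standard; see Bourgain et al. (2014). Computing VC dimension is LOGNP-complete for an explicit incidence matrix (Papadimitriou and Yannakakis, 1996) and $\Sigma_3^P$-complete when a circuit describes the matrix (Schaefer, 1999). Mossel and Umans (2002) study its approximation. In our setting the ground set consists of the features, the model tests membership in the family, and the quantity approximated is the number of features left over.

Three earlier ideas enter our proofs. Umans (2001) showed that finding shortest implicants of a DNF is $\mathrm{GC}(\log^2,\mathrm{coNP})$-complete, and our membership argument for trees is of the same kind. Amplifying gaps in the polynomial hierarchy with dispersers and expanders is due to Umans (1999) and Ta-Shma et al. (2007). Encoding against errors whose positions the encoder knows, as we do in Theorem 2 and Lemma 5, is the localized-error model of Bassalygo et al. (1989).

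## 7 Conclusion

Whether a model is easier to explain globally or locally depends on which half of the duality is used. Making a sufficient reason global removes the search over subsets. Making a contrastive reason global keeps that search and adds a universal quantifier inside it, which costs two levels of the hierarchy for diagrams and networks. We leave open the second-order term in Theorem 2, the best additive constant for trees, and the complexity of finding a subset-minimal GCR of a tree.

## References

- Barceló, P., Monet, M., Pérez, J., Subercaseaux, B. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- Bassalygo, L., Gelfand, S., Pinsker, M. Coding for channels with localized errors. *Soviet-Swedish Workshop on Information Theory*, 1989.
- Bassan, S., Amir, G., Katz, G. Local vs. global interpretability: A computational complexity perspective. *ICML*, 2024. arXiv:2406.02981.
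- Bassan, S., Huang, X., Katz, G. Unifying formal explanations: A complexity-theoretic perspective. *ICLR*, 2026. arXiv:2602.18160.
- Blum, M., Chandra, A., Wegman, M. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Inf. Process. Lett.*, 1980.
- Bourgain, J., Kahn, J., Kalai, G. Influential coalitions for Boolean functions. arXiv:1409.3033, 2014.
- Cai, L., Chen, J. On the amount of nondeterminism and the power of verifying. *SIAM J. Comput.*, 1997.
- Calautti, M., Malizia, E., Molinaro, C. On the complexity of global necessary reasons to explain classification. arXiv:2501.06766, 2025.
- Geibinger, T., Jaakkola, R., Kuusisto, A., Liu, X., Vilander, M. Why this and not that? A logic-based framework for contrastive explanations. arXiv:2507.08454, 2025.
- Guruswami, V., Umans, C., Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
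- Impagliazzo, R., Paturi, R., Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Mossel, E., Umans, C. On the complexity of approximating the VC dimension. *JCSS*, 2002.
- Ordyniak, S., Paesani, G., Rychlicki, M., Szeider, S. Explaining decisions in ML models: A parameterized complexity analysis. arXiv:2407.15780, 2024.
- Papadimitriou, C., Yannakakis, M. On limited nondeterminism and the complexity of the V-C dimension. *JCSS*, 1996.
- Sauer, N. On the density of families of sets. *J. Combin. Theory A*, 1972.
- Schaefer, M. Deciding the Vapnik–Červonenkis dimension is $\Sigma_3^p$-complete. *JCSS*, 1999.
- Stockmeyer, L. The polynomial-time hierarchy. *Theor. Comput. Sci.*, 1976.
- Ta-Shma, A., Umans, C., Zuckerman, D. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.
- Umans, C. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
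- Umans, C. The minimum equivalent DNF problem and shortest implicants. *JCSS*, 2001.

# Appendix

Appendix A proves the structural results, and Appendix B treats Perceptrons. Appendix C introduces shared constructions. Appendices D–G prove Propositions 3–7.

## A The Size of Global Contrastive Reasons

*Proof of Theorem 1.* Both classes shatter the complement of a GCR, which gives the lower bound.

For the upper bound, let $d=\min\{v,\lceil n/2\rceil-1\}$. We need a $d$-set shattered by both classes. For $d=0$ the empty set works, so let $d\ge1$ and suppose there is none. Then each $d$-set $T$ has an assignment that forces $f$ to a constant. Fix one, and call the constant $\chi(T)$.

Disjoint $d$-sets have the same $\chi$, because their assignments can be made simultaneously. If $T$ and $T'$ differ by exchanging one element, then $n-d-1\ge d$ features lie outside $T\cup T'$. Some $d$-set is therefore disjoint from both, and $\chi(T)=\chi(T')$. Exchanges connect all $d$-sets, so $\chi$ has a single value $c$. Then class $1-c$ shatters no $d$-set, contradicting $d\le v$. ∎

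*Proof of Proposition 1.* By the Sauer–Shelah lemma (Sauer, 1972), a set with more than $\sum_{i<d}\binom ni$ points has VC dimension at least $d$. Theorem 1 now gives the bound.

For sharpness, let $f$ accept exactly the inputs with fewer than $d$ ones. Its smaller class has $\sum_{i<d}\binom ni$ points and VC dimension $d-1$, so $\gamma(f)>n-d$.

For equal classes, take $d=\lceil n/2\rceil-1$. The cases $n\le2$ are trivial. ∎

*Proof of Theorem 2(1).* Every input is within Hamming distance $r$ of each class, so each class has at least $2^n/V$ points. Let $d$ be the largest integer strictly below $n/2-\sqrt{(n/2)\ln V}$. It suffices to show $\gamma(f)\le n-d$, which is trivial if $d\le0$. Otherwise, Hoeffding's inequality gives

$$\sum_{i<d}\binom ni<2^ne^{-2(n/2-d)^2/n}\le 2^n/V,$$

and Proposition 1 applies. ∎

*Proof of Theorem 2(2).* Let $s=\lfloor n/2-2\sqrt{n\ln n}\rfloor$, and draw $\mathbf w^1,\dots,\mathbf w^n\in\mathbb F$ independently and uniformly. Write $d_T$ for Hamming distance on the features in $T$. For an $s$-set $S$, call a pair $\{i,j\}$ *$S$-bad* if

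$$d_{\bar S}(\mathbf w^i,\mathbf w^j)-d_S(\mathbf w^i,\mathbf w^j)\le2.$$

The left side is a sum of $n$ independent variables, each with range of length one. Its mean is $n/2-s$, which exceeds $2+\sqrt{2n\ln n}$ for large $n$. By Hoeffding's inequality, a pair is $S$-bad with probability at most $n^{-4}$.

Suppose every $i\notin S$ lies in an $S$-bad pair. The graph of these pairs then has at least $n/2$ non-isolated vertices, so it contains a forest with $t=\lceil n/4\rceil$ edges. Along the edges of a fixed forest, the differences $\mathbf w^i\oplus\mathbf w^j$ are independent and uniform. The probability that some $S$ has such a forest is therefore at most $2^n n^{2t}n^{-4t}<1$.

We may thus fix the words so that every $s$-set $S$ has an index $i(S)\notin S$ lying in no $S$-bad pair. Let $Q_S$ consist of the inputs that agree with $\mathbf w^{i(S)}$ outside $S\cup\{i(S)\}$. For $\mathbf x\in Q_S$, $i=i(S)$ and $j\ne i$,

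$$d(\mathbf x,\mathbf w^j)-d(\mathbf x,\mathbf w^i)\ \ge\ d_{\bar S}(\mathbf w^i,\mathbf w^j)-2-d_S(\mathbf w^i,\mathbf w^j)\ >\ 0.$$

So $\mathbf w^{i(S)}$ is the unique word nearest to $\mathbf x$. Hence $i(S)=i(S')$ whenever $Q_S$ and $Q_{S'}$ meet, and we can consistently set $f(\mathbf x)=x_{i(S)}$ on each $Q_S$.

Every point labeled so far has a neighbor with the opposite label, obtained by flipping feature $i(S)$. Complete $f$ by repeatedly taking an unlabeled neighbor of a labeled point and giving it the opposite label. Then $\lambda(f)=1$.

Altering $S$ in $\mathbf w^{i(S)}$ stays inside $Q_S$ and leaves feature $i(S)$ unchanged. So no $s$-set is a GCR, and $\gamma(f)\ge s+1$. The last assertion of the theorem follows because $r=o(n)$ implies $\ln V=o(n)$. ∎

## B Proof of Proposition 2

Let $f(\mathbf x)=\mathrm{step}(\mathbf w\cdot\mathbf x+b)$. Let $\mathit{lo}$ and $\mathit{hi}$ be the minimum and maximum of $\mathbf w\cdot\mathbf x+b$ over $\mathbb F$, and put $W(S)=\sum_{i\in S}|w_i|$.

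Under the least favorable assignment to $\bar S$, the largest score reachable by altering $S$ is $\mathit{lo}+W(S)$. Symmetrically, the smallest reachable score is at worst $\mathit{hi}-W(S)$. Thus $S$ is a GCR iff

$$\mathit{lo}+W(S)>0\quad\text{and}\quad \mathit{hi}-W(S)\le0.$$

This decides G-CCR. For G-MCR, test the $k$ features of largest absolute weight.

With one hidden neuron, the output is a monotone function of that neuron's affine input. The network is therefore constant or a threshold of this input, and an equivalent Perceptron is computable in polynomial time. ∎

## C Shared Constructions

Let $T_1,\dots,T_J$ be Boolean functions. The classifier $\mathrm{mux}(T_1,\dots,T_J)$ has an additional set $A$ of $r=\lceil\log(J+1)\rceil$ *address features*, which spell a number $\alpha$. It outputs $T_\alpha$ if $1\le\alpha\le J$, and 0 otherwise.

**Lemma 1.** *For a set $W$ of non-address features, $A\cup W$ is a GCR of $\mathrm{mux}(T_1,\dots,T_J)$ iff every input can be altered on $W$ so that some $T_j$ is true.*

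*Proof.* Address 0 always gives class 0. Class 1 is reachable exactly under the stated condition. ∎

A *$g$-robust decoder for $N$ values* is a map $\delta:\{0,1\}^L\to\{0,\dots,N-1\}$ with codewords $\mathbf p^0,\dots,\mathbf p^{N-1}$, such that $\delta=j$ on the Hamming ball of radius $g$ around $\mathbf p^j$.

**Lemma 2.** *For $g\ge1$, such decoders exist in two forms:*

1. *with $L=6g+3\lceil\log N\rceil$ and a truth table computable in time $2^{O(L)}$;*
2. *with $L=(2g+1)N-1$ and $\delta$ depending only on the number of ones.*

*Proof.* (1) A ball of radius $2g$ has at most $\sum_i\binom Li2^{2g-i}=4^g(3/2)^L$ points. Since $N4^g\le2^{L/3}<(4/3)^L$, no $N$ such balls cover the cube. Greedily choose $N$ words at pairwise distance greater than $2g$, and decode to a nearest one.

(2) Let $\delta(\mathbf p)=\lfloor|\mathbf p|/(2g+1)\rfloor$, where $|\mathbf p|$ counts ones, and give $\mathbf p^j$ exactly $(2g+1)j+g$ ones. ∎

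**Lemma 3.** *Let $h_0,\dots,h_{N-1}$ be classifiers on a feature set $X$, and let $\delta$ be a $k$-robust decoder for $N$ values on new features. Then $F(\mathbf p,\mathbf x)=h_{\delta(\mathbf p)}(\mathbf x)$ has a GCR of size at most $k$ iff the $h_j$ have a common GCR of size at most $k$.*

*Proof.* A common GCR works for every $\mathbf p$. Conversely, let $S$ be a GCR of $F$ with $|S|\le k$. No alteration of $S$ in $(\mathbf p^j,\mathbf x)$ changes the decoded value. Hence $S\cap X$ is a GCR of each $h_j$. ∎

## D Proof of Propositions 3 and 4

For a leaf $\ell$ of a tree, let $P_\ell$ be the set of features on its path.

**Lemma 4.** *Let $f$ be a non-constant tree with $m$ leaves. Let $\ell_c$ be a shallowest leaf of class $c$, with depth $d_c$, and name the classes so that $d_0\le d_1$.*

1. *$P_{\ell_0}\cup P_{\ell_1}$ is a GCR of size at most $d_1+\log m$.*
2. *For every GCR $S$, some leaf $\ell$ of class 1 has $|P_\ell\setminus S|\le\log m$. In particular, $|S|\ge|S\cap P_\ell|\ge d_1-\log m$.*

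*Proof.* (1) These features can steer any input to either leaf. A shallowest leaf of the whole tree has depth at most $\log m$, so $d_0\le\log m$.

(2) Every assignment to $\bar S$ is consistent with the path of some leaf of class 1. A leaf $\ell$ is consistent with a fraction $2^{-|P_\ell\setminus S|}$ of these assignments. One of these fractions must be at least $1/m$. ∎

**Membership.** In an FBDD, no path repeats a feature. So $S$ is contrastive for $\mathbf x$ iff the opposite label is reachable after deleting the edges that contradict $\mathbf x_{\bar S}$. Hence G-CCR is in coNP, and G-MCR is in $\Sigma_2^P$.

For a tree, reject if it is constant and accept if $k\ge d_1+\log m$. Otherwise, by Lemma 4(2), every solution $S$ has a leaf $\ell$ with

$$|P_\ell\setminus S|\le\log m\quad\text{and}\quad|S\setminus P_\ell|\le2\log m.$$

Only features occurring in the tree matter, and there are fewer than $m$ of them. We can thus guess $S$ with $O(\log^2m)$ bits and check it in coNP.

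**Hardness of G-CCR.** Let $T_1,\dots,T_J$ be the terms of a DNF. Their mux has a polynomial-size tree that is also an OBDD. By Lemma 1, $A$ is a GCR iff the DNF is a tautology.

**Hardness of G-MCR.** Consider a sentence $\exists\mathbf a\,\forall\mathbf y\,\psi(\mathbf a,\mathbf y)$, where $\psi$ is a 3-DNF and $\mathbf a=(a_1,\dots,a_t)$ consists of $t$ blocks of $q$ bits. We use two settings.

- With $q=1$ and $t$ unrestricted, deciding such sentences is $\Sigma_2^P$-complete.
- By the Cook–Levin theorem, an instance $w$ of any language in $\mathrm{GC}(\log^2,\mathrm{coNP})$ reduces in polynomial time to such a sentence with $q,t=O(\log|w|)$.

Introduce features $u_{i,\sigma}$ for $i\le t$ and $\sigma\in\{0,1\}^q$. Replace each literal on block $i$ by the disjunction of the $u_{i,\sigma}$ for which $\sigma$ satisfies it. Expanding gives a 3-DNF $\Psi(\mathbf u,\mathbf y)$ with at most $2^{3q}$ times as many terms, in which $\mathbf u$ occurs only positively. If the ones of $\mathbf u$ are exactly $W_{\mathbf a}=\{u_{i,a_i}:i\le t\}$, then $\Psi(\mathbf u,\mathbf y)=\psi(\mathbf a,\mathbf y)$.

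Let $h_0$ be the mux of the terms of $\Psi$. Let $h_1,\dots,h_r$ return its individual address features, and let $h_{r+i}=\bigvee_\sigma u_{i,\sigma}$. Put $k=r+t$.

A set is a GCR of all of $h_1,\dots,h_k$ iff it meets each of their $k$ disjoint feature sets. The sets of size at most $k$ that do so are exactly the sets $A\cup W_{\mathbf a}$.

We claim that $A\cup W_{\mathbf a}$ is a GCR of $h_0$ iff $\forall\mathbf y\,\psi(\mathbf a,\mathbf y)$. If the latter holds, setting $W_{\mathbf a}$ to ones makes $\Psi$ true on any input, by positivity. If $\psi(\mathbf a,\mathbf y)$ is false, then by positivity no alteration of $W_{\mathbf a}$ in $(\mathbf 0,\mathbf y)$ makes $\Psi$ true. Lemma 1 proves the claim.

So $h_0,\dots,h_k$ have a common GCR of size at most $k$ iff the sentence is true. It remains to represent the classifier $F$ of Lemma 3.

In the first setting, use Lemma 2(2). An OBDD of polynomial size counts the ones in $\mathbf p$ and then evaluates the selected $h_j$, reading $A$ before the other features.

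In the second setting, $k=O(\log|w|)$, so Lemma 2(1) gives $L=O(\log|w|)$. Take the complete tree on $\mathbf p$ and attach a tree for $h_{\delta(\mathbf p)}$ at each leaf. This tree has polynomial size. ∎

## E Proof of Proposition 5

Membership follows from the quantifiers $\exists S\,\forall\mathbf x\,\exists\mathbf z$ in the definition.

For hardness, take $\exists\mathbf a\,\forall\mathbf b\,\exists\mathbf c\,\varphi$ with $\varphi$ a non-empty 3-CNF. Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3+s+s'=3$. Here $\neg x$ stands for $1-x$, and the fresh bits $s,s'$ are added to $\mathbf c$.

Represent the variables by features as follows.

- Each $b_j$ is a single feature.
- Each $a_i$ has a group of four features $p_1,\dots,p_4$, with the equation $\sum_hp_h=1$. Substitute $p_1+p_2$ for $a_i$.
- Each $c_j$ has a group of five features $q_1,\dots,q_4,e$, with the equations $\sum_hq_h=1$ and $e=q_1+q_3$. Substitute $q_1+q_2$ for $c_j$.

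Let $f=1$ iff all equations hold. Let $k$ be three times the number of $a$-groups plus four times the number of $c$-groups.

**If the sentence is true,** let $\mathbf a^*$ be a witness. Form $S$ by omitting every $b_j$, every $e$, and one feature of each $a$-group: $p_1$ if $a_i^*=1$, and $p_3$ otherwise. Then $|S|=k$. Consider any values of the omitted features.

In an $a$-group with $a_i^*=1$, set $p_2=1-p_1$ and $p_3=p_4=0$. If $a_i^*=0$, set $p_4=1-p_3$ and $p_1=p_2=0$. The groups now represent $\mathbf a^*$.

Choose $\mathbf c$ satisfying the clause equations for $\mathbf a^*$ and the given $\mathbf b$. The four solutions of $\sum_hq_h=1$ realize all four pairs $(q_1+q_2,\ q_1+q_3)$. So each $c$-group can represent $c_j$ whatever its value of $e$, and class 1 is reachable. Class 0 is reachable by setting two $q$-features of one group to 1. Hence $S$ is a GCR.

**If $S$ is a GCR with $|S|\le k$,** then $S$ omits at most one feature of each group. Indeed, two omitted $p$-features or two omitted $q$-features could both be 1. An omitted pair $q_h,e$ could have $q_h=1$ and the incompatible value of $e$. In each case class 1 would be unreachable.

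The budget then forces $S$ to omit exactly one feature of each group, and every $b_j$. Set the omitted feature of each $a$-group to 1. In every completion with $f=1$, these groups represent one fixed vector $\mathbf a^*$. For each $\mathbf b$, such a completion exists and supplies a suitable $\mathbf c$. So the sentence is true.

When there are no $\mathbf a$-variables, the same argument shows that the set of all $q$-features is a GCR iff $\forall\mathbf b\,\exists\mathbf c\,\varphi$. This gives the hardness of G-CCR.

**The networks.** Write the equations as $L_1=\dots=L_J=0$. Each $L_j$ is an affine form with bounded integer coefficients on at most ten features, so $|L_j|<B$ on $\mathbb F$ for an integer constant $B$. Then

$$f=\mathrm{step}\Big(1-\sum_j\big(\mathrm{ReLU}(L_j)+\mathrm{ReLU}(-L_j)\big)\Big)$$

has bounded weights.

Now put $L=\sum_jB^jL_j$. If $j$ is the first index with $L_j\ne0$, then $L\not\equiv0\pmod{B^{j+1}}$. Hence $L=0$ iff all equations hold, and

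$$f=\mathrm{step}\big(1-\mathrm{ReLU}(L)-\mathrm{ReLU}(-L)\big)$$

has two hidden neurons and weights of polynomial bit length. ∎

## F Proof of Proposition 6

**Algorithms.** Part 1 follows from Lemma 4.

For part 4, let $k=\lfloor2\log m/(\rho-1)\rfloor$. A set $S$ fails to be a GCR iff one can choose, for every $\mathbf z\in\{0,1\}^S$, a leaf consistent with $\mathbf z$, so that the chosen leaves share a label and their paths do not conflict outside $S$. For $|S|\le k$, there are at most $m^{2^k}$ choices.

We can therefore test all sets of size at most $k$ in time $m^{k+2^k+O(1)}$, which is within the stated bound. If one is a GCR, we have found $\gamma(f)$ exactly. Otherwise $2\log m<(\rho-1)\gamma(f)$, and part 1 gives the factor $\rho$.

**A gap construction.** Take $J\ge1$ non-trivial constraints, each on two variables with $N$ possible values, and an integer $g\ge1$. Give each variable its own block of $L=6g+3\lceil\log N\rceil$ features, read through the decoder of Lemma 2(1). Let $T_j$ indicate that the decoded values violate constraint $j$, and let $f=\mathrm{mux}(T_1,\dots,T_J)$.

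Represent $f$ by the tree that reads the address and then both relevant blocks in full. It has $2^{2L}\le m\le2^{r+2L}$ leaves, where $r=\lceil\log(J+1)\rceil$.

- If the constraints are unsatisfiable, then $\gamma(f)\le r$ by Lemma 1.
- If they are satisfiable, write the codewords of a solution into the blocks. Altering $g$ features leaves every $T_j$ false, so $\gamma(f)>g$.

**Parts 2 and 4.** Apply the construction to 3-coloring a graph with $J$ edges, with $g=\rho r$. A factor-$\rho$ approximation decides colorability, and

$$\log m\le(12\rho+1)r+12.$$

For fixed $\rho$ this gives $m=O(J^{12\rho+1})$, so every constant factor is coNP-hard. For $\rho=2$ we have $(\log m)/37\le r$, so that additive error also separates the two cases.

Under ETH, 3-coloring has no $2^{o(J)}$-time algorithm (Impagliazzo et al., 2001). Since $m^{1/(13\rho)}=o(J)$ for $\rho\ge2$, the lower bound of part 4 follows.

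**Part 3.** Express the W[1]-complete problem $K$-Clique, on a graph with $N\ge K\ge2$ vertices, by $K$ variables and $\binom K2$ adjacency constraints. Take $g=\lceil\log N\rceil$. Then $r\le2g$, $m\ge N$ and $\log m\le20g$, and $r$ depends only on $K$.

If $h(N)\ge20r$, the assumed factor is at most $g/r$, so the approximation decides the instance in polynomial time. Otherwise $N$ is bounded by a computable function of $K$, and we use brute force. This would put Clique in FPT. ∎

## G Proof of Proposition 7

### G.1 Tools

Protecting $M$ bits against $g$ alterations by repetition takes about $gM$ features, too many for a gap of $n^{1-\varepsilon}$. We can do better because the input is chosen after $S$.

**Lemma 5.** *For $M,g\ge1$, there is a map $\mathbf y:\{0,1\}^P\to\{0,1\}^M$ on an ordered set $P$ of $O((g+M)\log(g+M))$ features, with the following properties.*

1. *For every $S\subseteq P$ with $|S|\le g$ and every $\mathbf y^*$, some $\mathbf p$ is mapped to $\mathbf y^*$ under all alterations of $S$.*
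2. *Every conjunction of literals on the bits of $\mathbf y(\mathbf p)$ has an OBDD in the order of $P$, constructible in time polynomial in $g+M$.*

*Proof.* Let $q=\lceil\log(g+M)\rceil$. The features form a header of $q$ blocks of length $2g+1$, followed by cells numbered $0,\dots,g+M-1$. Each cell holds a data bit and a $q$-bit pointer.

The decoder scans from left to right. The majorities of the header blocks spell its initial pointer. At the cell whose number equals the current pointer, it outputs the data bit and adopts that cell's pointer. It skips all other cells. Let $\mathbf y(\mathbf p)$ be the first $M$ outputs, padded with zeros.

The scan uses $O(\log(g+M))$ bits of state, and one more bit records whether a given conjunction has been violated. This proves (2).

At least $M$ cells avoid $S$. Write $\mathbf y^*$ into $M$ of them, linked in increasing order, and spell the number of the first with constant header blocks. Altering $S$ changes neither these cells nor any header majority. This proves (1). ∎

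We also use the following case of Theorem 1.3 of Guruswami et al. (2009).

**Lemma 6.** *Fix $\eta>0$. For all $N'$ and $2\le K\le2^{N'}$, there is a map $\Gamma:\{0,1\}^{N'}\times[D]\to[R]$, computable in time polynomial in $N'$, with $D=O((N'\log K)^{1+1/\eta})$ and $R\le D^2K^{1+\eta}$, such that any $K$ strings together have at least $DK/2$ neighbors.*

Fix $0<\eta<1/3$. Let $N$ be large and $2g+1\le2^N$. Encode the strings of length at most $N$ with $N'=N+1$ bits, and apply Lemma 6 with $K=2g+1$. Write $\Gamma(v)$ for the set of neighbors of $v$, and say that $W\subseteq[R]$ *covers* $v$ if $\Gamma(v)\subseteq W$. Since $DK/2>g$:

> (∗) A set $W$ of size at most $g$ covers at most $2g$ strings.

Below we start from a quantified formula, padded so that each quantifier block has $N$ variables and the quantifier-free part $\varphi$ has size at most $N$. In time polynomial in $N$ and $g$, we build a non-constant $f$ such that

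$$n\le N^Bg^{1+\eta},\qquad \text{true}\Rightarrow\gamma(f)\le N^B,\qquad \text{false}\Rightarrow\gamma(f)>g. \tag{1}$$

Here $B$, like every exponent written $O(1)$ below, depends only on $\eta$.

This suffices. Taking $g=N^{\lceil B/\eta\rceil}$ makes the reduction polynomial and gives $n\le g^{1+2\eta}$. The gap is then at least $g^{1-\eta}\ge n^{1-3\eta}$, and we choose $\eta\le\varepsilon/3$.

Both constructions have features $u_e$ for $e\in[R]$, and we identify subsets of $[R]$ with sets of these features.

### G.2 MLPs

Take $\exists\mathbf a\,\forall\mathbf b\,\exists\mathbf c\,\varphi$. We may assume that $\varphi$ holds whenever $\mathbf b=\mathbf 0$, by adding a negated fresh universal variable as a disjunct.

The features are $\mathbf a$, $\mathbf c$, $\mathbf u$, and a memory $\mathbf p$ from Lemma 5 with $M=4gN$. Read $\mathbf y(\mathbf p)$ as a table of $2g$ pairs $(\mathbf a^j,\mathbf b^j)$. Let $\mathbf b(\mathbf p,\mathbf a)$ be $\mathbf b^j$ for the first $j$ with $\mathbf a^j=\mathbf a$, or $\mathbf 0$ if there is none. Define

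$$f=\varphi\big(\mathbf a,\mathbf b(\mathbf p,\mathbf a),\mathbf c\big)\wedge\bigwedge_{e\in\Gamma(\mathbf a)}u_e .$$

This function is non-constant and has a circuit, hence an MLP, of polynomial size. Its number of features satisfies (1).

Suppose $\mathbf a^*$ is a witness. Let $S$ consist of the features $\mathbf a$, $\mathbf c$ and $\Gamma(\mathbf a^*)$, so $|S|\le2N+D$. In any input, set $\mathbf a=\mathbf a^*$. Setting $\Gamma(\mathbf a^*)$ to zeros gives class 0. Setting it to ones and choosing $\mathbf c$ in response to $\mathbf b(\mathbf p,\mathbf a^*)$ gives class 1. So $S$ is a GCR.

Suppose the sentence is false and $|S|\le g$. Let $W=\{e:u_e\in S\}$. For each $\mathbf a$ covered by $W$, choose $\mathbf b$ with $\forall\mathbf c\,\neg\varphi(\mathbf a,\mathbf b,\mathbf c)$. By (∗), these pairs fit in the first rows of a table. Store it using Lemma 5(1), and set $\mathbf u=\mathbf 0$.

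After any alteration of $S$, the table is unchanged and the ones of $\mathbf u$ lie in $W$. If the resulting $\mathbf a$ is covered, then $\varphi$ is false. Otherwise the conjunction over $\Gamma(\mathbf a)$ is false. So $S$ is not a GCR, and (1) holds.

### G.3 OBDDs

Take $\exists\mathbf a\,\forall\mathbf b\,\varphi$. A small diagram cannot remember $\mathbf a$, so the table must now certify that it lists every candidate.

A *$W$-refutation* is a table with $2g+1$ rows. Each row holds a string $v$ of length at most $N$ and a vector $\mathbf b\in\{0,1\}^N$. For each $\beta\in\{0,1\}$, it also holds a flag $t_\beta$, an index $e_\beta\in[R]$ and a row number $j_\beta$. We require the following.

1. The first row holds the empty string.
2. In a row with $|v|=N$, $\varphi(v,\mathbf b)$ is false.
3. In a row with $|v|<N$, for each $\beta$, either $t_\beta=0$ and $e_\beta\in\Gamma(v\beta)\setminus W$, or $t_\beta=1$ and row $j_\beta$ holds the string $v\beta$.

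If the sentence is false and $|W|\le g$, a $W$-refutation exists. List the empty string and all covered strings, which fit by (∗), repeating rows if necessary. Every extension $v\beta$ is then listed or has a neighbor outside $W$.

If $\mathbf a^*$ is a witness, let $W^*$ be the union of $\Gamma(v)$ over its non-empty prefixes $v$. Then $|W^*|\le ND$, and no $W\supseteq W^*$ has a refutation. Indeed, conditions 1 and 3 would force every prefix of $\mathbf a^*$ into the table, and $\mathbf a^*$ itself would violate condition 2.

**Encoding by clauses.** We build a CNF $\Phi(\mathbf u,\mathbf y)$ whose variables $\mathbf y$ include the bits of the table.

Apart from the tests "$e_\beta\notin W$" and "row $j_\beta$ holds $v\beta$", every requirement concerns a single row, including the requirement that its fields are well formed. These requirements are checked by one circuit of size $N^{O(1)}$ per row. Let that circuit also compute the encodings of $v0$ and $v1$, and the bits $I_{\beta,t}$ indicating that $|v|<N$ and $t_\beta=t$. Add a variable for each gate, the usual gate clauses, and a clause requiring acceptance.

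The two remaining tests need no new variables. For each row and each $\beta$, add:

- for every $e\in[R]$, the clause $(I_{\beta,0}\wedge e_\beta=e)\to\neg u_e$;
- for every row number $j$ and every bit position, two clauses stating that if $I_{\beta,1}$ holds and $j_\beta=j$, then the encodings of $v\beta$ and of the string in row $j$ agree at that position.

The formula $\Phi$ has $M\le gN^{O(1)}$ variables $\mathbf y$ and $J\le(gN)^{O(1)}$ clauses, and $\mathbf u$ occurs only negatively. When the ones of $\mathbf u$ are exactly $W$, it is satisfiable iff a $W$-refutation exists.

**The diagram.** Store $\mathbf y$ in a memory $\mathbf p$ from Lemma 5. Let $T_j$ indicate that $(\mathbf u,\mathbf y(\mathbf p))$ violates clause $j$, and let $f=\mathrm{mux}(T_1,\dots,T_J)$.

Each $T_j$ is a conjunction of literals. By Lemma 5(2), $f$ has an OBDD of polynomial size in the order $A,\mathbf u,\mathbf p$. It is non-constant because some clause can be violated. Since $|A|=O(N)$, its number of features satisfies (1).

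If the sentence is true, setting $W^*$ to ones violates some clause whatever the other features are. By Lemma 1, $A\cup W^*$ is a GCR, and it has size $N^{O(1)}$.

If the sentence is false and $|S|\le g$, let $W=\{e:u_e\in S\}$. Choose $\mathbf y^*$ satisfying $\Phi$ when the ones of $\mathbf u$ are exactly $W$. Store $\mathbf y^*$ using Lemma 5(1), and set $\mathbf u=\mathbf 0$. After any alteration of $S$, the memory still decodes to $\mathbf y^*$ and the ones of $\mathbf u$ lie in $W$. Since $\mathbf u$ occurs only negatively, every clause remains satisfied and $f=0$. So $S$ is not a GCR, and (1) holds. ∎
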